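# Local minima of the inverse shortest paths problem with upper bounds are as hard to compute as global ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burton, Pulleyblank and Toint proved that the least squares inverse shortest paths problem with upper bounds is NP-hard to solve globally, and therefore proposed to solve it locally. We show that computing any local minimum is strongly NP-hard, even on planar acyclic networks with one origin and all bounds equal to 1. When the a priori weights are written in binary, the task is $\mathrm{FP}^{\mathrm{NP}}$-complete on such networks, even if there is exactly one local minimum. We also show that the global decision problem is NP-complete with a single bound. In contrast, a local minimum can be found in polynomial time for a single bound, and recognised in polynomial time for any fixed number of bounds.

**Keywords:** computational complexity, local minima, shortest paths, inverse problems, planar networks.

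## 1 Introduction

In traffic modelling and seismic tomography, the arc weights of a network are known only approximately, while travel times between some of its nodes can be observed. An inverse shortest paths problem asks for the smallest correction of the weights that accounts for the observations. If the shortest paths themselves are observed, the least squares version is a convex quadratic program [4]. If only upper bounds on their costs are known, convexity is lost. Burton, Pulleyblank and Toint [3, Theorem 1] proved that the corresponding decision problem is NP-complete.

Later complexity results also concern global solutions. Fekete, Hochstättler, Kromberg and Moll [6] proved that realising prescribed distances exactly is NP-complete, even in planar graphs. Zhang and Lin [16] studied upper bounds with a linear cost of modification. Cui and Hochbaum [5] considered exact distances with penalties on the modifications. They proved NP-hardness for a single origin, and gave conditions under which a single origin-destination pair is tractable.

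The response of [3] to NP-completeness was to look for a *local* minimum. The algorithm given there is finite, but its stopping test may enumerate exponentially many combinations of shortest paths, and this left one test problem unsolved. To our knowledge, it has remained open whether some other method finds a local minimum efficiently. The question is delicate because a local minimum always exists. Ordinary local search problems, whose solutions are easy to recognise, cannot be NP-hard unless NP = coNP [9]. The closest results we know concern nonconvex quadratic objectives over polyhedra, where it is hard to recognise a local minimum [14] and, as Ahmadi and Zhang showed, to find one [1]. In our problem the objective is strictly convex and the difficulty lies in the constraints.

This paper strengthens the theorem of [3] in three ways.

1. Computing a local minimum is strongly NP-hard, even on planar acyclic networks with one origin and unit bounds (Theorem 1). Since global minima are local minima, this contains the NP-hardness result of [3].
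2. With binary a priori weights, the same task is $\mathrm{FP}^{\mathrm{NP}}$-complete, even when the local minimum is unique (Theorem 2). The local and global problems thus have the same complexity, and the hardness does not require competing local minima.
3. With binary data, the global decision problem is NP-complete for a single bound (Theorem 3).

Section 2 fixes the notation and Section 3 proves these results. Section 4 gives a stopping test that is polynomial for any fixed number of bounds. It implies that Theorems 1 and 2 cannot hold for a fixed number of bounds unless NP = coNP. Section 5 lists some remaining questions.

## 2 The problem

An instance consists of a directed graph with $m$ arcs, rational a priori weights $\bar w\ge 0$, and $k$ triples $(o_q,d_q,u_q)$. Each $u_q\ge0$ is rational, and each destination $d_q$ is reachable from its origin $o_q$. Writing $\mathrm{dist}_w$ for the shortest path cost under the weights $w$, we consider

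$$\min_w\ f(w)=\tfrac12\|w-\bar w\|^2 \tag{1}$$

subject to

$$w\ge 0,\qquad \mathrm{dist}_w(o_q,d_q)\le u_q\quad(q=1,\dots,k). \tag{2}$$

A feasible $w$ is a *local minimum* if no feasible point in some neighbourhood of $w$ has a smaller objective value. The feasible set is closed and contains 0, so a global minimum, and hence a local one, exists. As in [3], ISP denotes the problem of deciding whether the optimal value is at most a given number.

We write $w(P)$ for the cost of a path $P$. A *selection* $\sigma=(P_1,\dots,P_k)$ consists of a simple path from $o_q$ to $d_q$ for each $q$. It defines the polyhedron

$$F_\sigma=\{w\ge0:\ w(P_q)\le u_q,\ q=1,\dots,k\},$$

and the feasible set is the union of these polyhedra. The minimiser of $f$ on $F_\sigma$ is unique, has polynomial encoding size, and can be computed in polynomial time [10]. In particular, ISP is in NP.

The first part of the following lemma is the stopping rule of [3].

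**Lemma 1** *A feasible $w$ is a local minimum if and only if it minimises $f$ on every $F_\sigma$ that contains it. Every local minimum satisfies $w\le\bar w$.*

**Proof.** The sets $F_\sigma$ are closed and finite in number. Near $w$, the feasible set therefore coincides with the union of those that contain $w$. On each of them, local and global minimality agree by convexity. Finally, if $w_a>\bar w_a$, then lowering $w_a$ slightly preserves (2) and decreases $f$. □

The class $\mathrm{FP}^{\mathrm{NP}}$ consists of the functions computable in polynomial time with an oracle for an NP problem. We call a search problem *$\mathrm{FP}^{\mathrm{NP}}$-complete* if two conditions hold. First, some solution can be computed in this way. Second, every function of the class can be evaluated by building one instance in polynomial time and processing any of its solutions in polynomial time.

Krentel [11] proved that computing the lexicographically largest satisfying assignment of a Boolean formula, or reporting that there is none, is complete in this sense.

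## 3 The complexity of the problem

### 3.1 Local minima and nested cuts

Call an arc *free* if its a priori weight is zero. We say that an instance is *radial* if

- the graph is acyclic, and every node is reachable from a node $o$;
- the bounds are $\mathrm{dist}_w(o,v)\le1$ for all nodes $v\ne o$;
- every arc that is not free is the only arc entering its head.

In a radial instance, a node set $S$ is *admissible* if it contains $o$, each of its nodes is reachable from $o$ inside $S$, and no free arc leaves it. Let $w^S$ be the 0–1 indicator vector of the arcs leaving $S$, and put

$$\mathrm{cut}(S)=\langle\bar w,w^S\rangle .$$

Two sets are *comparable* if one contains the other, and a *chain* is a family of pairwise comparable sets. The next lemma uses the decomposition into level sets familiar from the Lovász extension [13].

**Lemma 2** *In a radial instance, let $S_1\subset\dots\subset S_h$ be a chain of admissible sets. Then every vector*

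$$w=\sum_{i=1}^h\lambda_i w^{S_i},\qquad \lambda_i\ge0,\quad\sum_i\lambda_i=1, \tag{3}$$

*is feasible. Moreover, every local minimum has this form for some chain.*

**Proof.** Grow an arborescence from $o$ that first spans $S_1$, then $S_2$, and so on, and finally all nodes. Admissibility makes this possible. A path of this arborescence never returns to $S_i$ after leaving it, so its cost under $w^{S_i}$ is at most 1. Its cost under (3) is then at most 1 as well.

Now let $w$ be a local minimum, and set $\pi(v)=\mathrm{dist}_w(o,v)\in[0,1]$. By Lemma 1, $w$ vanishes on the free arcs. The nested sets

$$S(\theta)=\{v:\pi(v)\le\theta\},\qquad 0\le\theta<1,$$

are therefore admissible. If $a=(v,v')$ is not free, it is the only arc entering $v'$, so $w_a=\pi(v')-\pi(v)$. This is the measure of the set of $\theta$ for which $a$ leaves $S(\theta)$. Hence $w=\int_0^1w^{S(\theta)}\,d\theta$, which has the form (3). □

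### 3.2 A Boolean circuit as a planar network

We need a form of planar satisfiability in which the inputs remain accessible from outside. It combines standard constructions of Goldschlager [8], Lichtenstein [12], and de Berg and Khosravi [2].

**Lemma 3** *From a Boolean circuit with $r$ inputs and one output, one can construct in polynomial time a formula $\psi$ in conjunctive normal form, with variables $x_1,\dots,x_l$, of which $r$ are designated as input variables, such that:*

1. *restriction to the input variables is a bijection from the satisfying assignments of $\psi$ onto the inputs accepted by the circuit;*
2. *the variable-clause incidence graph has a drawing without crossings, with $x_1,\dots,x_l$ in this order on a horizontal line, in which each clause, together with its edges, either lies above the line and has only positive literals, or lies below it and has only negative literals;*
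3. *the vertical half-line going up from an input variable meets nothing else in the drawing.*

**Proof.** A crossing of two wires can be replaced by a fixed planar circuit of NAND gates [8]. After inserting copy gates, we may therefore assume that the circuit is arranged in ordered layers, with the inputs in the first and the output in the last. Each gate is a copy of one element, or the NAND of two elements, of the preceding layer. The wires between consecutive layers do not cross.

Introduce a variable for every input and every gate. Place the layers one after another on the line, reversing the order inside each even layer. The wires between layers $j$ and $j+1$ become nested semicircles. Draw them below the line for odd $j$ and above it for even $j$. There are no crossings, and nothing lies above the first layer.

Express a copy gate $z=x$ by the clauses $(x\vee\bar z)$ and $(\bar x\vee z)$. Express $z=\mathrm{NAND}(x,y)$ by

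$$(x\vee z),\qquad(y\vee z),\qquad(\bar x\vee\bar y\vee\bar z).$$

Add a unit clause requiring the output to be true. Each clause with two literals is drawn along its wire. A clause with three literals is placed near $z$, between its two incoming wires, and its edges to $x$ and $y$ follow these wires. This creates no crossing.

It remains to arrange the signs. Replace each variable $z$ having $D$ occurrences by consecutive variables $z_1,\dots,z_{2D+1}$. For $h=1,\dots,2D$, draw the clause $(z_h\vee z_{h+1})$ just above the line and $(\bar z_h\vee\bar z_{h+1})$ just below it. These clauses force the values to alternate, and we identify $z$ with $z_1$.

Redirect the $j$-th edge from the left that reaches $z$ from above to $z_{2j-1}$ or $z_{2j}$, choosing the one whose positive literal has the value required by the clause. Treat the edges from below in the same way, using negative literals. The order of the edges is preserved, so all three properties hold. □

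A *detector of weight $\beta$* on a node set $U$ consists of two new nodes $c$ and $d$, a free arc $(v,c)$ for each $v\in U$, and an arc $(c,d)$ of a priori weight $\beta>0$. We call $c$ its *centre* and $d$ its *sink*. An admissible set contains $c$ exactly when it meets $U$.

Let $\psi$ have $p$ clauses. Its *register* is the following network, whose chain of two-way choices is modelled on that of [3].

- There are nodes $s_1,\dots,s_{l+1}$ and literal nodes $x_i,\bar x_i$ for $i=1,\dots,l$.
- The arcs $(s_i,x_i)$ and $(s_i,\bar x_i)$ have a priori weight 1. The arcs $(x_i,s_{i+1})$ and $(\bar x_i,s_{i+1})$ are free.
- An arc of a priori weight 2 joins $s_{l+1}$ to a new sink.
- Each clause has a detector of weight 1 on its literal nodes.

The register is acyclic. It is also planar: in the drawing of Lemma 3, replace the $i$-th variable by a small diamond with $s_i$ on the left, $x_i$ on top, $\bar x_i$ at the bottom and $s_{i+1}$ on the right.

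For a satisfying assignment of $\psi$, the associated *solution state* consists of all the $s_i$, the true literal nodes and all the clause centres. We set

$$B=l+p+2 .$$

**Lemma 4** *Suppose that a radial instance contains a register which can be entered only at $s_1$, and let $S$ be admissible with $s_1\in S$. The arcs of the register that leave $S$ have total a priori weight $B$ if $S$ meets the register in a solution state, and at most $B-1$ otherwise.*

**Proof.** Let $h$ be the largest index with $s_h\in S$. Since $s_h$ is reachable inside $S$, each variable of index less than $h$ has a literal node in $S$. Such a variable contributes 1 if exactly one of its literal nodes is in $S$, and 0 otherwise. The clauses contribute at most $p$.

If $h\le l$, the total is at most $(h-1)+2+p\le B-1$.

If $h=l+1$, the total is an integer not exceeding $l+2+p=B$. Equality holds precisely when $S$ contains exactly one literal node of each variable, every clause centre and no sink of the register. A clause centre is in $S$ only if one of its literals is. Equality therefore holds precisely for solution states. □

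### 3.3 Satisfiability as a local minimisation

The first reduction makes one feasible point the only possible local minimum when the formula is unsatisfiable. Ahmadi and Zhang [1] also exclude unwanted local minima by a scaling argument, applied to a homogeneous objective.

**Theorem 1** *Computing a local minimum of (1)–(2) is NP-hard, and deciding whether a given feasible point is a local minimum is coNP-complete. Both statements hold for planar acyclic networks with one origin, all bounds equal to 1, and a priori weights in $\{0,1,\dots,m\}$.*

**Proof.** Given a Boolean circuit, build $\psi$ and its register. Add the origin $o$ and an arc $(o,s_1)$ of a priori weight $B\le m$, and bound the distance from $o$ to every other node by 1. The instance is planar and radial.

The set $\{o\}$ is admissible and is contained in every admissible set. Write $w^0=w^{\{o\}}$, and define

$$\Gamma(w)=\langle\bar w-w^0,\ w-w^0\rangle .$$

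For every $w$ and $t$,

$$f\big(w^0+t(w-w^0)\big)=f(w^0)-t\,\Gamma(w)+\tfrac12t^2\|w-w^0\|^2. \tag{4}$$

Any admissible $S\neq\{o\}$ contains $s_1$, so

$$\Gamma(w^S)=\mathrm{cut}(S)-(B-1). \tag{5}$$

Suppose that $\psi$ is satisfiable, and let $S$ consist of $o$ and a solution state. Then $S$ is admissible, and $\Gamma(w^S)=1$ by Lemma 4. By Lemma 2, the segment from $w^0$ to $w^S$ is feasible. By (4), $f$ initially decreases along it. Thus $w^0$ is not a local minimum.

Suppose that $\psi$ is unsatisfiable, and let $w$ be a local minimum, written in the form (3). The function $\Gamma$ is affine and vanishes at $w^0$, so Lemma 4 and (5) give $\Gamma(w)\le0$. Adding $\{o\}$ to the chain shows that the segment from $w^0$ to $w$ is feasible. If $w\ne w^0$, then (4) is strictly increasing on $[0,1]$, which contradicts the local minimality of $w$. Hence $w^0$ is the only local minimum.

Comparing any local minimum with $w^0$ therefore decides whether the circuit accepts some input. Also, $w^0$ is a local minimum exactly when the circuit accepts none, so recognition is coNP-hard. Recognition belongs to coNP by Lemma 1: a negative answer is certified by a selection $\sigma$ such that the given point lies in $F_\sigma$ without minimising $f$ there. □

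### 3.4 Instances with a unique local minimum

We now couple two registers, so that an assignment held in one can always be displaced by a better assignment in the other. Two copies that take turns are a familiar device in reductions between discrete local search problems (see [15]). Here an empty register can move towards *any* solution state along a feasible segment, and this removes all local minima but one.

**Theorem 2** *Computing a local minimum of (1)–(2), with data written in binary, is $\mathrm{FP}^{\mathrm{NP}}$-complete. This holds even for planar acyclic networks with one origin, all bounds equal to 1, and exactly one local minimum. It remains true if an error smaller than $1/2$ is allowed in each component.*

**Proof.** The optimal value is a rational number of polynomial size, so binary search with an ISP oracle determines it. Further NP queries determine an optimal selection bit by bit. Minimising $f$ on its polyhedron gives a global, and hence local, minimum. This proves membership.

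For hardness, consider a circuit with $r\ge1$ inputs that accepts the zero vector. Put

$$\mathrm{val}(\xi)=\sum_{i=1}^r2^{r-i}\xi_i,\qquad V=2^r-1,$$

and let $\xi^*$ be the accepted input of largest value. Computing $\xi^*$ is $\mathrm{FP}^{\mathrm{NP}}$-hard by Krentel's theorem. Indeed, given a formula $\varphi$, one may use a circuit that accepts the zero vector and the vectors $(1,x)$ for which $x$ satisfies $\varphi$.

The rest of the proof has three parts. We

1. construct a planar radial instance with provisional weights;
2. show that every admissible set, except one that encodes $\xi^*$, is comparable with an admissible set of larger cut;
3. modify the weights so that only this exceptional set gives a local minimum.

*1. The network.* Let $M=8V+1$. Take two copies of the register of the circuit, with all a priori weights multiplied by $M$. Let $g_j$ be the node $s_1$ of copy $j$, and let $y_{j,i}$ be the positive literal node of its $i$-th input variable. Add an origin $o$ and the arcs

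$$(o,g_1)\ \text{ of weight }MB+2V+1,\qquad (o,g_2)\ \text{ of weight }MB+2V-1 .$$

For $j=1,2$ and $i=1,\dots,r$, add two *value detectors*, each of weight $2\cdot2^{r-i}$. The first is placed on $\{y_{j,i}\}$ and the second on $\{y_{j,i},g_{3-j}\}$. The value detectors have total weight $8V$. With unit bounds from $o$ to all other nodes, the instance is radial.

To check planarity, draw register $j$ as in Section 3.2 and place $g_{3-j}$ far above it. By property 3 of Lemma 3, this node can be joined to all the $y_{j,i}$, through the centres of the second detectors, without crossings. The first detectors and the sinks are pendant. Both $g_1$ and $g_2$ lie on the outer face. The drawings for $j=1$ and $j=2$, and the undirected path $g_1,o,g_2$, can therefore be joined in parallel at $g_1$ and $g_2$.

*2. The admissible sets.* Call an admissible set *beaten* if it is comparable with an admissible set of strictly larger cut. A set containing a sink is beaten, because the sink can be removed. An admissible set without sinks is determined by its intersections with the two registers.

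Say that register $j$ is *off* if $g_j\notin S$, in which case $S$ contains none of its nodes. Otherwise it is *on*. To switch a register off, remove its nodes from $S$, together with the detector centres that have no remaining predecessor in $S$. For a set without sinks, this gives an admissible subset.

Suppose that some register is on but is not in a solution state. Switching it off loses at most $M(B-1)$ inside the register, by Lemma 4, and at most $8V$ at the value detectors. It gains at least $MB$ on the arc from $o$. Since $M>8V$, the set is beaten.

In the remaining sets, each register is either off or in the solution state of an accepted input. By Lemma 3, this input determines the state. All such combinations are admissible, and their cuts are as follows.

| Register 1 | Register 2 | $\mathrm{cut}(S)-2MB-4V$ |
|---|---|---|
| off | off | $0$ |
| $\xi$ | off | $4\,\mathrm{val}(\xi)-1$ |
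| off | $\eta$ | $4\,\mathrm{val}(\eta)+1$ |
| $\xi$ | $\eta$ | $2\,\mathrm{val}(\xi)+2\,\mathrm{val}(\eta)$ |

In the second row, for example, register 1 contributes $MB$ and the arc $(o,g_2)$ contributes $MB+2V-1$. The value detectors with $j=1$ contribute $4\,\mathrm{val}(\xi)$, and those on the sets $\{y_{2,i},g_1\}$ contribute $2V$.

We examine the rows in turn.

- The set (off, off) is beaten by its superset (off, $\xi^*$).
- The set ($\xi$, off) is beaten by its superset $(\xi,\xi^*)$, whose entry is at least $4\,\mathrm{val}(\xi)$.
- If $\eta\ne\xi^*$, the set (off, $\eta$) is beaten by its superset $(\xi^*,\eta)$, whose entry is at least $4\,\mathrm{val}(\eta)+2$.
- The entry of $(\xi,\eta)$ is the average of the entries of its subsets ($\xi$, off) and (off, $\eta$). These two entries differ modulo 4, so one of them is strictly larger than the average.

Every admissible set other than $S^*=(\text{off},\xi^*)$ is therefore beaten.

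*3. The final weights.* Number the arcs from 1 to $m$, and let $c_i$ be the provisional weight of arc $i$. Define

$$\bar w_i=\begin{cases}(m+1)\,(2^mc_i+2^{i-1})&\text{if }c_i>0,\\[2pt] 0&\text{if }c_i=0.\end{cases} \tag{6}$$

These numbers have polynomially many bits, and the admissible sets are unchanged. The terms $2^{i-1}$ sum to less than $2^m$, so every beaten set is still beaten.

An admissible set is determined by the arcs that leave it, and none of these arcs is free. By (6), the cuts of distinct admissible sets therefore differ by at least $m+1$.

Let $w$ be a local minimum, written in the form (3) with distinct sets and all $\lambda_i>0$. Suppose that an admissible set $S$ is comparable with every member of the chain, and that $\mathrm{cut}(S)>\mathrm{cut}(S_i)$ for some $i$. By Lemma 2, the point $w+t(w^S-w^{S_i})$ is feasible for $0\le t\le\lambda_i$. Since $w\in[0,1]^m$, the derivative of $f$ along this segment at $t=0$ satisfies

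$$\langle w-\bar w,\ w^S-w^{S_i}\rangle\ \le\ m-\big(\mathrm{cut}(S)-\mathrm{cut}(S_i)\big)\ <\ 0 .$$

This contradicts local minimality, so no such $S$ exists.

Taking $S$ in the chain itself shows that the chain has a single member. This member cannot be beaten, so it is $S^*$. As a local minimum exists, $w^{S^*}$ is the only one.

Finally, $w^{S^*}$ is a 0–1 vector. In register 2, the arc entering $y_{2,i}$ has weight $1-\xi^*_i$. Rounding any approximation with errors smaller than $1/2$ thus reveals $\xi^*$. □

The constant $1/2$ is best possible for these instances, since the vector with all components $1/2$ is always within that error. Theorem 2 also shows that the global minimisation of an arbitrary instance reduces to a single local minimisation on a planar acyclic network with one origin.

### 3.5 The global problem with a single bound

The reduction in [3] uses one bound for each clause. For the global problem, one bound in total is enough.

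**Theorem 3** *With data written in binary, ISP is NP-complete even for $k=1$ on acyclic series-parallel networks.*

**Proof.** We reduce from the NP-complete problem PARTITION [7]: given positive integers $b_1,\dots,b_r$ with sum $2U$, decide whether some of them sum to $U$.

Set $\mu=4U$ and take nodes $v_0,\dots,v_r$. Join $v_{i-1}$ to $v_i$ by two internally disjoint routes. The upper route is one arc of a priori weight $\mu+b_i$. The lower route is an arc of weight $\mu$, followed by arcs with positive integer weights whose squares sum to $2\mu b_i$.

Polynomially many such arcs suffice, because each power of 2 in the binary expansion of $2\mu b_i$ is a square or a sum of two equal squares. Their weights are at most $\sqrt{2\mu b_i}\le\mu$. The only bound is $\mathrm{dist}_w(v_0,v_r)\le U$.

For $t\ge0$, the function $z\mapsto\frac12(z-t)^2+\mu z$ on $z\ge0$ has the unique minimiser $(t-\mu)^+=\max(t-\mu,0)$. Its minimum value is

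$$\phi(t)=\begin{cases}t^2/2&\text{if }t\le\mu,\\ \mu t-\mu^2/2&\text{if }t\ge\mu.\end{cases}$$

On either route from $v_{i-1}$ to $v_i$, the values $\phi(\bar w_a)$ sum to $\mu^2/2+\mu b_i$. If $w$ is feasible and $P$ is a path from $v_0$ to $v_r$ with $w(P)\le U$, then

$$f(w)\ \ge\ \sum_{a\in P}\Big[\tfrac12(w_a-\bar w_a)^2+\mu w_a\Big]-\mu U\ \ge\ \frac{r\mu^2}{2}+\mu U. \tag{7}$$

Equality holds throughout exactly when $w=\bar w$ outside $P$, $w_a=(\bar w_a-\mu)^+$ on $P$, and $w(P)=U$. For these weights, $w(P)$ is the sum of the $b_i$ for which $P$ takes the upper route. The lower bound in (7) is therefore attained if and only if the PARTITION instance has a solution. □

## 4 An algorithm for computing a local optimum

By Theorem 1, the stopping test of [3] has no polynomial replacement in general, unless P = NP. We now give one for fixed $k$. It enumerates sparse directions instead of combinations of paths.

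### 4.1 The algorithm

Let $\mathcal X$ be the set of integer vectors in $\mathbf R^m$ with at most $k+1$ nonzero components, each of absolute value at most $k!$. It has at most $\big(m(2\cdot k!+1)\big)^{k+1}$ elements.

A vector $x$ is *improving* at a feasible point $w$ if

1. $\langle\bar w-w,x\rangle>0$;
2. $x_a\ge0$ whenever $w_a=0$;
3. for every $q$, some path $P_q$ from $o_q$ to $d_q$ satisfies $(w(P_q),x(P_q))\le(u_q,0)$ in the lexicographic order.

Under condition 2, the pairs $(w_a,x_a)$ are lexicographically nonnegative. Condition 3 can then be checked by $k$ runs of Dijkstra's algorithm.

**Step 0: Initialisation.** Choose any selection $\sigma$.

**Step 1: Optimisation.** Compute the minimiser $w$ of $f$ on $F_\sigma$.

**Step 2: Stopping test.** If no $x\in\mathcal X$ is improving at $w$, return $w$.

**Step 3: New selection.** Take an improving $x\in\mathcal X$, let $\sigma$ consist of the paths in condition 3, and go to Step 1.

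### 4.2 Some properties of the algorithm

**Theorem 4** *A feasible point is a local minimum if and only if no vector of $\mathcal X$ is improving at it. The algorithm therefore stops at a local minimum after finitely many iterations. For fixed $k$, each iteration, and in particular the stopping test, takes polynomial time.*

**Proof.** Suppose that $x$ is improving at $w$, with associated selection $\sigma$. For all small $t>0$, the point $w+tx$ lies in $F_\sigma$ and satisfies $f(w+tx)<f(w)$. Thus $w$ is not a local minimum. This also shows that each iteration strictly decreases $f$, so no selection is repeated.

Conversely, suppose that $w$ is not a local minimum. By Lemma 1, some $F_\sigma$, with $\sigma=(P_1,\dots,P_k)$, contains both $w$ and a better point $w'$. By convexity, $\langle\bar w-w,w'-w\rangle>0$.

Choose a closed orthant containing $w'-w$, with the nonnegative sign in every coordinate where $w_a=0$. Intersect it with the half-spaces $x(P_q)\le0$, for those $q$ with $w(P_q)=u_q$. The result is a pointed cone containing $w'-w$. It therefore has an extreme ray spanned by a vector $x$ satisfying condition 1. Conditions 2 and 3 hold by the definition of the cone.

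Let $j+1$ be the size of the support of $x$. Since the ray is extreme, the path inequalities that are tight at $x$ have rank $j$ on this support. Hence $j\le k$. By Cramer's rule, $x$ can be scaled by a positive factor so that its nonzero components are, up to sign, minors of order $j$ of a 0–1 matrix. They are then integers of absolute value at most $k!$, so $x\in\mathcal X$.

The time bound follows from the size of $\mathcal X$ and from [10]. □

For fixed $k$, computing a local minimum thus cannot be NP-hard unless NP = coNP. The argument is that of [9]: a run of the reduction, together with a verifiable local minimum for each instance it queries, would certify unsatisfiability.

### 4.3 The case of a single bound

For $k=1$ no iteration is needed, although the global problem is NP-complete by Theorem 3.

**Theorem 5** *For $k=1$, a local minimum of (1)–(2) can be computed in polynomial time.*

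**Proof.** Scale the data to integers, and assume that $\bar w$ is infeasible, since otherwise it is the answer. Define $w^\mu_a=(\bar w_a-\mu)^+$, and let $\mu>0$ be the least value for which $w^\mu$ is feasible. By continuity, $\mathrm{dist}_{w^\mu}(o_1,d_1)=u_1$.

On a shortest path for $w^\mu$, the set $J$ of arcs with $\bar w_a\ge\mu$ is nonempty, as otherwise $\mu$ could be lowered. We have $\sum_{a\in J}(\bar w_a-\mu)=u_1$. Hence $\mu$ is a fraction with denominator at most $m$, and a binary search for each possible denominator finds it.

Among the shortest paths for $w^\mu$, choose a path $P$ with the fewest arcs of positive a priori weight. Set $w=w^\mu$ on $P$ and $w=\bar w$ elsewhere. This point is feasible.

Let $P'$ be any simple path from $o_1$ to $d_1$ with $w(P')\le u_1$. Since $w\ge w^\mu$, the path $P'$ is shortest for $w^\mu$, and $w=w^\mu$ on it. Its arcs of positive a priori weight must then lie on $P$. By the choice of $P$, the two paths have the same such arcs.

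It follows that $w$ minimises $f(z)+\mu\,z(P')$ over $z\ge0$, and that $w(P')=u_1$. Therefore $w$ minimises $f$ subject to $z\ge0$ and $z(P')\le u_1$. By Lemma 1, it is a local minimum. □

## 5 Conclusions and perspectives

For the inverse shortest paths problem with upper bounds, settling for a local minimum does not lower the worst-case complexity. This remains so on planar acyclic networks with one origin and, for binary data, on instances with only one local minimum. With a single bound the two tasks separate, unless P = NP.

Two questions are left open. We have no polynomial bound on the number of iterations in Section 4.1, and we do not know whether a local minimum can be found in polynomial time for each fixed $k\ge2$. Also, the weights (6) are exponentially large, and it would be interesting to know whether Theorem 2 holds for polynomially bounded integer data.
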